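# Exact Minimax Rates for Differentially Private Data Synthesis with Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal-based generators such as PrivBayes release synthetic data from a privately fitted Bayesian network. Consider $n$ records in $\{0,1\}^d$ whose empirical distribution factorizes over a network of degree $k$. Li, Wang and Cheng bounded the total variation (TV) error of PrivBayes by $O(d^24^k(k+1)\log d/(n\epsilon))$ and gave a lower bound of order $d/(n\epsilon)$. We determine the optimal error up to universal constants. For $2\le k\le d/2$ and $\epsilon\le1$, it is
$$\min\Big\{1,\ \frac{d2^k}{n\epsilon}\log\big(e+\min\{d,\log(1/\epsilon)\}\big)\Big\}.$$
Thus no logarithm of $d$ or $n$ is lost at a fixed privacy budget, while an iterated logarithm of $1/\epsilon$ is unavoidable. We also find the exact rate for an unknown graph, for PrivBayes with arbitrary post-processing, and for records sampled independently from a network. In the last case the cost of privacy carries a factor $\log d$ under pure privacy, which falls to $\log\log(1/\delta)$ under $(\epsilon,\delta)$-privacy. The optimal generators are not computationally efficient.

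## 1 Introduction

A differentially private (DP) data generator turns a sensitive dataset into a distribution from which artificial records can be drawn. In high dimension this requires a structural model. PrivBayes (Zhang et al., 2017) uses a Bayesian network in which each of the $d$ attributes has at most $k$ parents, and fits it to noisy low-dimensional marginals.

Li, Wang and Cheng (2023) analyzed this method for Boolean datasets whose empirical distribution $P_D$ factorizes over the network. Their main theorem states that, with probability at least $1-\beta$,
$$\|\widehat P-P_D\|_{\rm TV}\le\frac{12\,d^2\,2^{2k}(k+1)}{n\epsilon}\log\frac{2d}{\beta}.\tag{1}$$
Their lower bound has order $d/(n\epsilon)$. They left the gap open and suggested better post-processing as a way to narrow it.

**Our contributions.** We close the gap. For $u\ge0$, let
$$\Lambda(u)=\log\big(e+\min\{d,\log_+(1/u)\}\big),\qquad\text{so that }\Lambda(0)=\log(e+d).$$
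The table gives the optimal worst-case expected TV error for $2\le k\le d/2$, $\epsilon\le1$ and $0\le\delta\le n^{-2}$. Each entry, truncated at 1, is both an upper and a lower bound up to universal constants.

| Data | Graph | Generator | Error |
|---|---|---|---|
| $P_D$ factorizes | known | any $(\epsilon,\delta)$-DP | $\dfrac{d2^k\Lambda(\epsilon)}{n\epsilon}$ |
| $P_D$ factorizes | unknown | any $\epsilon$-DP | $\dfrac{d2^k\Lambda(\epsilon)+dk\log d}{n\epsilon}$ |
| $P_D$ factorizes | known | PrivBayes, any post-processing | $\dfrac{d^22^k}{n\epsilon}$ |
| i.i.d. from a network | known | any $(\epsilon,\delta)$-DP | $\sqrt{\dfrac{d2^k}{n}}+\dfrac{d2^k\Lambda(\delta)}{n\epsilon}$ |

The first line is the setting of (1) and is our main result. It is attained with $\delta=0$, and for fixed $\epsilon$ it improves (1) by a factor of order $dk2^k\log d$. The third line shows that post-processing cannot remove the extra factor $d$. In the fourth line, error is measured from the population distribution.

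### 1.1 Related Works and Comparisons

The strongest earlier bound known to us comes from general selection methods. Rounding each conditional probability to a multiple of $\alpha/d$ gives an $\alpha$-cover of the model. One can run the exponential mechanism on this cover (McSherry and Talwar, 2007; Blum et al., 2008), or use private hypothesis selection (Bun et al., 2019; Aden-Ali et al., 2021). Either gives a privacy term of order
$$d2^k\log(d/\alpha)/(n\epsilon)$$
at target error $\alpha$. Bun et al. work this out for product distributions. The factor $\log(d/\alpha)$ is at least $\log d$ and grows without bound in $n$. We replace it by $\Lambda(\epsilon)$ or $\Lambda(\delta)$ and show that no smaller factor is possible.

For product distributions, efficient learners that are optimal up to polylogarithmic factors are due to Kamath et al. (2019) and Singhal (2023). Recent work treats the parameterized complexity of private synthesis (Ghazi et al., 2026) and private estimation of Markov transition matrices (Gupta et al., 2026), under other error measures. The non-private lower bound for Bayesian networks is due to Canonne et al. (2017).

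We use several known ideas. Local metric entropy goes back to Le Cam (1973), and minimum-distance estimation to Yatracos (1985). Charging a tree vertex to its lighter child is familiar from heavy-path decompositions (Sleator and Tarjan, 1983). Appendix C is inspired by the private preconditioning of Kamath et al. (2019) and by Lewis weights (Lewis, 1978). The lower bounds combine packing (Hardt and Talwar, 2010) with Assouad's method, whose private form appears in Acharya et al. (2021). The main new step is the local count in Lemma 6.3.

## 2 Differential Privacy

Let $\Omega=\{0,1\}^d$. A dataset $D\in\Omega^n$ has empirical distribution $P_D$, and $\|P-Q\|_{\rm TV}=\frac12\|P-Q\|_1$. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to universal constants.

**Definition 2.1.** An algorithm $A$ is $(\epsilon,\delta)$-DP if $\Pr[A(D)\in E]\le e^\epsilon\Pr[A(D')\in E]+\delta$ for all events $E$ and all $D,D'\in\Omega^n$ that differ in one record. It is $\epsilon$-DP if $\delta=0$.

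We use the following facts (Dwork and Roth, 2014).

- Privacy parameters add under adaptive composition. They do not increase when the steps read disjoint parts of the data.
- If $D,D'$ differ in $t$ records, then $\Pr[A(D)\in E]\ge e^{-\epsilon t}\Pr[A(D')\in E]-t\delta$.
- If one record changes each score $s(Q,D)$ by at most $1/n$, then drawing $Q$ with probability proportional to $e^{-n\epsilon s(Q,D)/2}$ is $\epsilon$-DP.
- For $\epsilon<1$, adding independent Gaussian noise of standard deviation $2\Delta\sqrt{\log(2/\delta)}/\epsilon$ to a vector of $\ell_2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-DP.

## 3 Marginal-based Data Synthesis Algorithms

### 3.1 Bayesian Networks and PrivBayes

Let $G$ be a directed acyclic graph on the attributes, numbered in a topological order. Vertex $i$ has parent set $\Pi_i$, and the *degree* of $G$ is $\max_i|\Pi_i|$.

A *row* $j=(i,a)$ is a vertex together with an assignment $a\in\{0,1\}^{\Pi_i}$. We identify it with the event $x_{\Pi_i}=a$. A *cell* $c=(j,b)$ is the event that, in addition, $x_i=b$. Let $c_i(x)$ be the cell of vertex $i$ that contains $x$. In degree at most $k$, the number $S$ of rows satisfies $d\le S\le d2^k$.

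The class $\mathcal B(G)$ consists of the distributions
$$P(x)=\prod_{i=1}^dp_{c_i(x)},\qquad p_{(j,1)}=p_j,\quad p_{(j,0)}=1-p_j,\quad p_j\in[0,1].$$
We fix one table $(p_j)$ for each $P$, and write $(q_j),(r_j)$ for the tables of $Q,R$. Let $\mathcal E_n(G)$ be the set of members of $\mathcal B(G)$ that are empirical distributions of $n$ records.

**PrivBayes.** Add independent Laplace noise of scale $2d/(n\epsilon)$ to each $P_D(c)$, set negative entries to zero, and normalize each row. A row of zeros is filled arbitrarily. The factor 2 in the scale accounts for replacing a record and affects only constants.

### 3.2 A Generator with Rounded Marginals

**Rounding.** Put $h=1/(n\epsilon)$. For $P\in\mathcal B(G)$, define $Q=\operatorname{rd}_G(P)$ one row at a time, in topological order. When row $j$ is reached, $Q(j)$ is already determined. Let
$$\Gamma_j=\Big([0,1]\cap\frac h{Q(j)}\mathbb Z\Big)\cup\{1\},$$
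or $\Gamma_j=\{0\}$ if $Q(j)=0$. Take $q_j$ to be the largest element of $\Gamma_j$ that is at most $p_j$.

**Generating synthetic data.** Given a family $\mathcal G$ of graphs, form the finite, data-independent set
$$\mathcal Q=\bigcup_{G\in\mathcal G}\operatorname{rd}_G(\mathcal E_n(G)).$$
Release $\widehat P\in\mathcal Q$ with
$$\Pr[\widehat P=Q]\propto\exp\big(-n\epsilon\|Q-P_D\|_{\rm TV}/2\big).\tag{2}$$
The output is a Bayesian network, so records are drawn from it one attribute at a time.

## 4 Accuracy of the Generators

### 4.1 Statistical Distances

For a single graph, the following is the hypothesis of (1).

**Assumption 4.1.** $P_D\in\mathcal B(G)$ for some $G\in\mathcal G$.

**Theorem 4.1.** Let $\epsilon>0$, and let every graph in $\mathcal G$ have at most $S$ rows. The generator (2) is $\epsilon$-DP on all of $\Omega^n$. Under Assumption 4.1, with probability at least $1-\beta$,
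$$\|\widehat P-P_D\|_{\rm TV}\le C\,\frac{S\Lambda(\epsilon)+\log|\mathcal G|+\log(1/\beta)}{n\epsilon}.$$
For an arbitrary dataset the bound holds with $2\eta$ added, where $\eta$ is the TV distance from $P_D$ to $\bigcup_G\mathcal E_n(G)$. If $\mathcal E_n(G)$ is replaced by $\mathcal B(G)$ in both $\mathcal Q$ and $\eta$, it holds with $\Lambda(0)$ in place of $\Lambda(\epsilon)$.

*Proof.* Section 6 outlines the argument, and Appendix A gives it in full. ∎

**Discussion.** A known graph gives the first line of the table. There are at most $(d+1)^{kd}$ graphs of degree at most $k$, over all orders of the attributes, which gives the second line. Since $\|\cdot\|_2\le2\|\cdot\|_{\rm TV}$, the same upper bounds hold in $L^2$.

For PrivBayes itself, (1) improves by a factor of order $k2^k\log d$.

**Theorem 4.2.** If $P_D\in\mathcal B(G)$ and $G$ has $S$ rows, then with probability at least $1-\beta$ the output of PrivBayes satisfies
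$$\|\widehat P-P_D\|_{\rm TV}\le\frac{2d}{n\epsilon}\big(3S+2\log(1/\beta)\big).$$

*Proof.* See Appendix B. ∎

The empirical distribution of a random sample seldom factorizes. The next result assumes only that the population does.

**Theorem 4.3.** Let $G$ have $S$ rows, and let $0<\epsilon\le1$ and $0\le\delta\le n^{-2}$. There is an $(\epsilon,\delta)$-DP generator with output in $\mathcal B(G)$ such that, for every $P\in\mathcal B(G)$ and $D\sim P^{\otimes n}$,
$$\mathbb E\|\widehat P-P\|_{\rm TV}\lesssim\sqrt{\frac Sn}+\frac{S\Lambda(\delta)}{n\epsilon}.$$

*Proof.* See Appendix C. ∎

None of these results requires the conditional probabilities to be bounded away from 0 or 1.

### 4.2 Utility Errors

Let $\operatorname{Risk}(\theta,P)$ be the $P$-expectation of a loss with values in $[-1,1]$, plus any penalty depending only on $\theta$.

**Corollary 4.4.** If $\theta_{\rm syn}$ minimizes $\operatorname{Risk}(\cdot,\widehat P)$, then $\operatorname{Risk}(\theta_{\rm syn},P_D)-\inf_\theta\operatorname{Risk}(\theta,P_D)$ is at most four times the bound of Theorem 4.1. With probability at least $1-\beta$, this holds for all losses and penalties at once.

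*Proof.* At every $\theta$, the two risks differ by at most $2\|\widehat P-P_D\|_{\rm TV}$. ∎

## 5 Lower Bound

**Notations and conventions.** A generator may output any distribution on $\Omega$. All graphs in this section have degree at most $k$.

**Assumption 5.1.** $d\ge6$, $2\le k\le d/2$, $n\ge8$, $0<\epsilon\le1$ and $0\le\delta\le n^{-2}$.

**Theorem 5.1.** Under Assumption 5.1, the following hold.

(i) There is a graph $G$ such that every $(\epsilon,\delta)$-DP generator has, on some $D$ with $P_D\in\mathcal B(G)$,
$$\mathbb E\|\widehat P-P_D\|_{\rm TV}\gtrsim\min\Big\{1,\frac{d2^k\Lambda(\epsilon)}{n\epsilon}\Big\}.$$

(ii) Every $\epsilon$-DP generator has, on some $D$ such that $P_D$ factorizes over some graph,
$$\mathbb E\|\widehat P-P_D\|_{\rm TV}\gtrsim\min\Big\{1,\frac{d2^k\Lambda(\epsilon)+dk\log d}{n\epsilon}\Big\}.$$

(iii) There is a graph $G$ such that every randomized function $\widehat P$ of the noisy PrivBayes marginals has, on some $D$ with $P_D\in\mathcal B(G)$,
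$$\mathbb E\|\widehat P-P_D\|_{\rm TV}\gtrsim\min\Big\{1,\frac{d^22^k}{n\epsilon}\Big\}.$$

(iv) There is a graph $G$ such that every $(\epsilon,\delta)$-DP generator has, for some $P\in\mathcal B(G)$ and $D\sim P^{\otimes n}$,
$$\mathbb E\|\widehat P-P\|_{\rm TV}\gtrsim\min\Big\{1,\sqrt{\frac{d2^k}n}+\frac{d2^k\Lambda(\delta)}{n\epsilon}\Big\}.$$

*Proof.* See Appendix D. ∎

**Discussion and comparison.** The factors $\Lambda$ have a common cause. A network can contain about $d2^k/m$ disjoint subpopulations, each with its own product distribution on $m$ bits. There are $m^{\Omega(m)}$ well-separated product distributions, so packing shows that a subpopulation of about $m\log m/\epsilon$ records cannot be learned even roughly. The total error is then of order $d2^k\log m/(n\epsilon)$.

The dimension forces $m\le d$. Exact factorization limits $m$ to a power of $\log(1/\epsilon)$, because the subpopulation must have enough records to realize the product. Approximate privacy limits $m$ to a power of $\log(1/\delta)$.

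## 6 Proof Sketch for the Technical Results

### 6.1 Proof Sketch for Theorem 4.1

The first lemma controls the rounding error.

**Lemma 6.1.** For $P,Q\in\mathcal B(G)$,
$$\|P-Q\|_{\rm TV}\le\sum_j\min\{P(j),Q(j)\}\,|p_j-q_j|.$$
If $Q=\operatorname{rd}_G(P)$, then $\|P-Q\|_{\rm TV}\le Sh$ and $\operatorname{supp}Q\subseteq\operatorname{supp}P$.

The exponential mechanism pays only for the candidates near the data.

**Lemma 6.2.** Let $\rho$ be a pseudometric bounded by the TV distance. Let $\mathcal Q$ be finite, and suppose that for all $s\ge0$ every $\rho$-ball of radius $sh$ contains at most $e^{H+s/4}$ members of $\mathcal Q$. Drawing $\widehat P=Q$ with probability proportional to $e^{-n\epsilon\rho(Q,P_D)/2}$ is $\epsilon$-DP, and with probability at least $1-\beta$,
$$\rho(\widehat P,P_D)\le2\min_{Q\in\mathcal Q}\rho(Q,P_D)+4h\big(H+2+\log(1/\beta)\big).$$

It remains to count those candidates.

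**Lemma 6.3.** Let $G$ have $S$ rows and let $y\ge1$. Any TV ball of radius $ySh$ contains

- (a) at most $\exp(CS(\Lambda(0)+\log y))$ members of $\operatorname{rd}_G(\mathcal B(G))$, and
- (b) at most $\exp(CS(\Lambda(\epsilon)+\log y))$ members of $\operatorname{rd}_G(\mathcal E_n(G))$.

To see why, place the discrepancy between a candidate and the center of the ball on the binary tree of prefixes. Once the earlier rows are known, the mass of *either* child of a prefix determines the next conditional probability. We therefore pay only for the child with the smaller discrepancy. Two datasets that differ in few records differ on a subtree with few leaves, and there these payments decay harmonically. Their sum contributes one logarithm, and encoding them contributes the second.

### 6.2 Proof Sketch for Theorem 4.3

For $\delta=0$ we combine Lemma 6.3(a) with minimum-distance estimation. For $\delta>0$ we first locate the parameters up to polylogarithmic factors with Gaussian noise. This leaves polylogarithmically many candidates per row, and selection pays only the logarithm of that number.

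**Lemma 6.4.** Let $0<\epsilon\le1$, $0<\delta\le n^{-2}$, $L=\lceil\log_2(1/\delta)\rceil$ and $\alpha=\sqrt{S/n}+S/(n\epsilon)$. Suppose $\alpha<1$ and $d\ge(L+1)(L+2)$. There is an $(\epsilon/2,\delta)$-DP algorithm that outputs at most $(CL^5)^S$ members of $\mathcal B(G)$ and has the following property. If $D\sim P^{\otimes n}$ with $P\in\mathcal B(G)$, then with probability at least $1-C/n$ one of them is within TV distance $C\alpha$ of $P$.

## 7 Discussions and Future Topics

The bounds above identify the cost of privacy for Bayesian network synthesis up to constants, and show that PrivBayes misses it by a factor of order $d/\Lambda(\epsilon)$. Our optimal generators search exponentially large sets, and we do not know whether the exact rates can be attained in polynomial time. The lower bounds are worst-case over graphs of degree $k\ge2$. The exact rate for each individual graph, and the cost of an unknown graph under approximate privacy, are not determined here.

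## A Proof of Theorem 4.1

### A.1 Proof of Lemma 6.1

Sample from $P$ and $Q$ coordinate by coordinate, using the same uniform variables. The first disagreement occurs in row $j$ with probability at most $\min\{P(j),Q(j)\}|p_j-q_j|$. This proves the first claim.

For $Q=\operatorname{rd}_G(P)$, each term is at most $h$. In a row with $Q(j)>0$, $q_j>0$ implies $p_j>0$, and $q_j<1$ implies $p_j<1$. Hence $Q(x)>0$ implies $P(x)>0$. ∎

### A.2 Proof of Lemma 6.2

One record changes $\rho(Q,P_D)$ by at most $1/n$, which gives privacy. Write the minimum as $s_0h$. Splitting the candidates into shells of width $h$ gives
$$\Pr[\rho(\widehat P,P_D)>sh]\le e^{s_0/2}\sum_{l\ge0}e^{H+(s+l+1)/4}e^{-(s+l)/2}\le e^{s_0/2+H+2-s/4}.$$
Choose $s$ so that the right side equals $\beta$. ∎

### A.3 Proof of Lemma 6.3

View $\Omega$ as the leaves of the complete binary tree of depth $d$. A *prefix* is an internal vertex $u\in\{0,1\}^{i-1}$, $1\le i\le d$. It belongs to the row $j=(i,u_{\Pi_i})$, and we write $u\in j$. Each tree vertex is identified with the set of leaves below it. For a measure $\mu$ on $\Omega$, put
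$$\ell(u)=\min\{\mu(u0),\mu(u1)\}.$$

**Lemma A.1.** Let $\mu(\Omega)\le M$, and let $\mathcal T$ be the set of prefixes of the points of $X\subseteq\Omega$. There is a set $U=\{u_1,u_2,\dots\}\subseteq\mathcal T$ of size at most $S$ such that $\ell(u_l)\le M/l$ and
$$\sum_{u\in\mathcal T\setminus U}\ell(u)\le M\big(1+\log_+(|X|/S)\big).$$

*Proof.* For $s>0$, the vertices of mass at least $s$ form a subtree. Its leaves are disjoint events, so there are at most $M/s$ of them. Every $u$ with $\ell(u)\ge s$ has two children in this subtree, so there are at most $M/s$ such $u$. Hence the $l$-th largest value of $\ell$ is at most $M/l$.

The tree $\mathcal T\cup X$ has at most $|X|$ vertices with two children. Let $U$ list the $S$ of these with the largest $\ell$, in decreasing order, or all of them if there are fewer. The others contribute at most
$$\sum_{S<l\le|X|}M/l\le M\log_+(|X|/S).$$
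Each remaining $u\in\mathcal T$ has a child outside $\mathcal T\cup X$. These children are disjoint events, so these $u$ contribute at most $M$. ∎

*Proof of Lemma 6.3.* Let $R$ be the center of the ball. In (b) we may assume $R\in\mathcal E_n(G)$. Indeed, if the ball contains $\operatorname{rd}_G(P)$, it lies in the ball of radius $3ySh$ around $P$.

Fix a candidate $Q=\operatorname{rd}_G(P)$ in the ball, with $P\in\mathcal E_n(G)$ in case (b). Put
$$\mu=|Q-R|,\qquad M=2ySh,\qquad \ell_j=\sum_{u\in j}\ell(u).$$

**Step 1: one row.** Define
$$g_j(z)=\sum_{u\in j}\min\big\{|Q(u)z-R(u1)|,\ |Q(u)(1-z)-R(u0)|\big\}.$$
Both $g_j$ and $\Gamma_j$ are determined by $R$ and the earlier rows of $Q$. Since $|Q(ub)-R(ub)|\le\mu(ub)$, we have $g_j(q_j)\le\ell_j$.

We claim that for each integer $a\ge1$, at most $17a$ points $z\in\Gamma_j$ satisfy $g_j(z)\le ah$. We may assume $Q(j)>0$. Let $\Delta=h/Q(j)$, and suppose that $K$ points of $\Delta\mathbb Z$ satisfy the inequality.

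If $Q(u)>0$, the term of $u$ equals $Q(u)\operatorname{dist}(z,Z_u)$ for a set $Z_u$ of at most two reals. At most $8a$ points of $\Delta\mathbb Z$ lie at distance less than $2a\Delta$ from $Z_u$. Summing $g_j$ over the $K$ points therefore gives
$$Kah\ge\sum_{u\in j}Q(u)(K-8a)\,2a\Delta=(K-8a)\,2ah.$$
So $K\le16a$. Counting the point $1$ as well proves the claim.

**Step 2: encoding.** In case (a), call every row *changed*. In case (b), call $j$ changed if $p_j\ne r_j$. Set $a_j=1+\lfloor\ell_j/h\rfloor$ for changed rows and $a_j=1$ otherwise.

In an unchanged row, $q_j$ is the largest element of $\Gamma_j$ that is at most $r_j$. Together with Step 1, this shows that $a_j$ and the earlier rows leave at most $18a_j$ possibilities for $q_j$. If every candidate satisfies $\prod_ja_j\le A$, the number of candidates is thus at most
$$\sum_{(a_j):\,\prod a_j\le A}\ \prod_j18a_j\le18^SA^3\Big(\sum_{a\ge1}a^{-2}\Big)^S\le30^SA^3.\tag{3}$$

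**Step 3: case (a).** Prefixes of equal length are disjoint, so $\sum_j\ell_j\le dM$. The AM–GM inequality gives $\prod_ja_j\le(1+2yd)^S$, and (3) proves (a).

**Step 4: case (b).** Let $X=\{x:P(x)\ne R(x)\}$, with prefix set $\mathcal T$. Both distributions take values in $\frac1n\mathbb Z$, so
$$|X|\le n\|P-R\|_1\le2n(y+1)Sh\le4yS/\epsilon.$$

Suppose $j$ is changed, $u\in j$ and $u\notin\mathcal T$. Then $P$ and $R$ agree below $u$, so $P(u)=R(u)$ and $P(u)p_j=R(u)r_j$. This forces $P(u)=R(u)=0$. Lemma 6.1 gives $Q(u)=0$, and hence $\ell(u)=0$. Thus only prefixes in $\mathcal T$ contribute to changed rows.

Apply Lemma A.1. Separate the prefixes in $U$ using $1+s+t\le(1+s)(1+t)$, and apply AM–GM to the rest:
$$\prod_ja_j\le\prod_{l=1}^S\Big(1+\frac{2yS}l\Big)\cdot\Big(1+2y\big(1+\log_+(4y/\epsilon)\big)\Big)^S.$$
The first product is at most $(3yS)^S/S!\le(3ey)^S$. By (3), the logarithm of the count is at most
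$$CS\big(\log y+\log(e+\log_+(1/\epsilon))\big).$$
The bound in (a) also applies, and the smaller of the two gives (b). ∎

### A.4 Proof of Theorem 4.1

For $G\in\mathcal G$ with $S_G$ rows, apply Lemma 6.3 with $y=\max\{1,s/S_G\}$. There is a universal $C'$ with $CS_G\log y\le s/8+C'S_G$. Hence a TV ball of radius $sh$ contains at most
$$\exp(CS\Lambda+s/8)\tag{4}$$
candidates from $G$. Here $\Lambda=\Lambda(\epsilon)$ for $\mathcal E_n(G)$, and $\Lambda=\Lambda(0)$ for $\mathcal B(G)$.

Lemma 6.2 now applies to the TV distance with $H=CS\Lambda+\log|\mathcal G|$. By Lemma 6.1, some candidate is within $\eta+Sh$ of $P_D$. All claims follow, since $\eta=0$ under Assumption 4.1. ∎

## B Proof of Theorem 4.2

Fix a row $j$. Let $A_0,A_1$ be its two cell probabilities under $P_D$, let $Z_0,Z_1$ be the noises, and put $B_b=(A_b+Z_b)_+$. Then $|B_b-A_b|\le|Z_b|$. The released value $q_j$ satisfies $(1-q_j)B_1=q_jB_0$, even when $B_0=B_1=0$. Therefore
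$$P_D(j)|p_j-q_j|=\big|(1-q_j)(A_1-B_1)-q_j(A_0-B_0)\big|\le|Z_0|+|Z_1|.$$

By Lemma 6.1, the TV error is at most $2d/(n\epsilon)$ times a sum $Y$ of $2S$ independent standard exponential variables. Since $\mathbb Ee^{Y/2}=4^S$, Markov's inequality gives $\Pr[Y>3S+2\log(1/\beta)]\le\beta$. ∎

## C Proof of Theorem 4.3

### C.1 Proof of Lemma 6.4

Write $Pf=\mathbb E_Pf$ and $T=(L+1)(L+2)$. The hypotheses give $T\le d\le S<n$ and $2^{-L}\le n^{-2}$. Put
$$\gamma=C_0L^4\alpha/S$$
for a large universal $C_0$. Note that $\gamma\ge1/n$.

**Queries.** Form $T$ disjoint batches of $n'=\lfloor n/T\rfloor$ records. A *query at level* $\lambda\in(0,1]$ is a vector $f=(f_c)$ of at most $2S$ functions $\Omega\to[0,\lambda/\alpha]$. To answer it, take a fresh batch, clip each $f(x)$ to Euclidean norm $\sqrt{12L}$, average, and apply the $(\epsilon/2,\delta)$-DP Gaussian mechanism. Call the answer $\hat f$. Any $T$ adaptive queries are together $(\epsilon/2,\delta)$-DP.

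Suppose that
$$P\big(\|f\|_2^2>12L\big)\le n^{-3}.\tag{5}$$
We have $\operatorname{Var}f_c\le\lambda Pf_c/\alpha$. Apply Bernstein's inequality, the Gaussian tail bound and a union bound. Except with probability $Cn^{-2}$, no record is clipped and, for all $c$,
$$|\hat f_c-Pf_c|\le C\sqrt{\frac{L\,\lambda Pf_c}{\alpha n'}}+\frac{CL}{\alpha n'}+\frac{CL^{3/2}}{\epsilon n'}\le\frac1{10}\max\{\gamma,\lambda Pf_c\}.\tag{6}$$
The second inequality uses AM–GM, $n'\gtrsim n/L^2$, and the fact that $1/(\alpha n)$ and $1/(\epsilon n)$ are at most $\alpha/S$. For any $\theta\ge1$, (6) implies
$$\hat f_c\ge\theta\gamma/\lambda\ \Longrightarrow\ Pf_c\ge0.9\,\theta\gamma/\lambda\ \text{ and }\ |\log(\hat f_c/Pf_c)|\le\lambda/9,\tag{7}$$
$$\hat f_c<\theta\gamma/\lambda\ \Longrightarrow\ Pf_c\le\tfrac{10}9\,\theta\gamma/\lambda.\tag{8}$$

**The algorithm.** All cells start *open*. Below, $j$ and $i$ denote the row and vertex of a cell $c$. For $\lambda=2^{-L},2^{-L+1},\dots,1$, do the following, with all queries at level $\lambda$.

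1. Set $\lambda_c=\lambda$ for every open cell. Closed cells keep their values. Define
$$V_i(x)=\alpha^2+\sum_{i'\le i}\lambda_{c_{i'}(x)}^2,\qquad w_i(x)=\frac\lambda{\sqrt{V_{i-1}(x)+\lambda^2}}.$$
2. Query $f_c=w_i\mathbf 1_c$ for the open cells. Let $F$ be the set of those with $\hat f_c\ge2\gamma/\lambda$.
3. For $a=2^{-L},2^{-L+1},\dots,1$, query $f'_c=aw_i\mathbf 1_j$ for the cells of $F$ that are still open. If $\hat f'_c\ge\gamma/\lambda$, close $c$ and record $\tilde p_c=a\hat f_c/\hat f'_c$.

There are $T$ queries, and $w_i\le\min\{1,\lambda/\alpha\}$. Since $w_i$ depends only on $x_1,\dots,x_{i-1}$,
$$Pf_c=p_c\,P(w_i\mathbf 1_j),\qquad Pf'_c=a\,P(w_i\mathbf 1_j).\tag{9}$$

**All answers are accurate.** We show that each query satisfies (5), provided all earlier answers satisfy (6). Let $Y_i=(V_i-V_{i-1})/V_i\in[0,1]$. On a cell of vertex $i$ with $\lambda_c=\lambda$, we have $Y_i=w_i^2$. So in step 2,
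$$\|f\|_2^2\le\sum_iY_i\le\log\frac{V_d}{V_0}\le\log(1+d/\alpha^2)\le\log(1+n)\le L.$$

Now let $c\in F$. By (7) and (9), $p_c\ge Pf_c\ge1.8\gamma/\lambda\ge2^{-L}$. Once $a\ge p_c$, we have $Pf'_c\ge1.8\gamma/\lambda$, and (8) shows that an accurate answer closes $c$. Hence $a\le2p_c$ whenever $c$ is queried in step 3. With $\bar Y_i=\mathbb E_P[Y_i\mid x_1,\dots,x_{i-1}]$, this gives
$$\|f'\|_2^2\le2\sum_{c\in F}p_cw_i^2\mathbf 1_j\le2\sum_i\bar Y_i.$$

Since $e^{-z}\le1-z/2$ on $[0,1]$, successive conditioning gives $\mathbb E_P\exp\sum_i(\bar Y_i/2-Y_i)\le1$. As $\sum_iY_i\le L$, it follows that
$$P\Big(\sum_i\bar Y_i>6L\Big)\le e^{-2L}\le n^{-3}.$$
This proves (5).

Thus (6) holds for all queries with probability at least $1-CTn^{-2}\ge1-C/n$. Assume this from now on. Every cell of $F$ then closes at its level. By (7) and (9), every closed cell satisfies
$$|\log(\tilde p_c/p_c)|\le2\lambda_c/9.\tag{10}$$

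**The tolerances are small on average.** From here on, $\lambda_c$ and $V_i$ have their final values, so cells that remain open have $\lambda_c=1$. We claim that
$$P\big(\lambda_c^2\mathbf 1_c/\sqrt{V_i}\big)\le9\gamma\quad\text{for every cell }c.$$
If $\lambda_c=2^{-L}$, the left side is at most $\lambda_c\le\gamma$. Otherwise $c$ was open and outside $F$ at level $\lambda=\lambda_c/2$, where (8) gave $\lambda Pf_c\le20\gamma/9$. Since then $V_i$ has not decreased, so the left side is at most $4\lambda Pf_c\le9\gamma$.

Summing the inequalities $\sqrt{V_i}-\sqrt{V_{i-1}}\le(V_i-V_{i-1})/\sqrt{V_i}$ yields
$$P\sqrt{V_d}\le\alpha+18S\gamma\lesssim L^4\alpha.\tag{11}$$

**The list.** Put $\kappa=L^{-4}$. Give each cell a grid, consisting of $0$ and those of the following numbers that lie in $[0,1]$, for integer $z$:
$$\tilde p_ce^{\kappa\lambda_cz},\ \ |z|\le1/\kappa\quad(c\text{ closed}),\qquad\quad e^{-\kappa z},\ \ 0\le z\le L/\kappa\quad(c\text{ open}).$$
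Output every network obtained by choosing, in each row, one cell and a value from its grid. There are at most $(CL^5)^S$ such networks. By (10), whenever $p_c\ge2^{-L}$ the grid of $c$ contains a point of $[(1-\kappa\lambda_c)p_c,\ p_c]$.

Choose a member $Q$ of the list as follows. If a row has a cell with $p_c<2^{-L}$, call the row *extreme* and set $q_c=0$. In any other row, take the cell that minimizes $\lambda_cp_c$ and use the grid point just described. Both cells of that row then satisfy $|q_c/p_c-1|\le\kappa\lambda_c$.

Let $Q'$ agree with $P$ in extreme rows and with $Q$ elsewhere. Lemma 6.1 gives $\|Q-Q'\|_{\rm TV}\le d2^{-L}\le\alpha$. On the support of $P$ we have $Q'/P=\prod_i(1+\xi_i)$, where $\xi_i=q'_{c_i(x)}/p_{c_i(x)}-1$. The $\xi_i$ are martingale differences under $P$, and $|\xi_i|\le\kappa\lambda_{c_i(x)}\le1/2$. Using $-\log(1+\xi)\le-\xi+\xi^2$,
$$\|P-Q'\|_{\rm TV}=\mathbb E_P(1-Q'/P)_+\le\mathbb E_P\min\Big\{1,\Big|\sum_i\xi_i\Big|+\sum_i\xi_i^2\Big\}\le\mathbb E_P\Big|\sum_i\xi_i\Big|+\mathbb E_P\Big(\sum_i\xi_i^2\Big)^{1/2}.$$

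The inequality of Davis (1970) states that $\mathbb E|\sum_i\xi_i|\le C\,\mathbb E(\sum_i\xi_i^2)^{1/2}$ for every martingale difference sequence. By (11), the right side above is therefore at most $C\kappa P\sqrt{V_d}\lesssim\alpha$. ∎

### C.2 Proof of Theorem 4.3

Let $\mathcal A$ be the family of sets $\{x:\sum_i\theta_{c_i(x)}>0\}$ with $\theta\in\mathbb R^{2S}$, and define
$$\rho(P,Q)=\max_{E\in\mathcal A}|P(E)-Q(E)|.$$
These sets are homogeneous halfspaces in the cell indicators, so $\mathcal A$ has VC dimension at most $2S$. For a class of VC dimension $v$, the expected uniform deviation of the empirical measure is at most $C\sqrt{v/n}$ (Devroye and Lugosi, 2001, Chapters 3–4). Hence $\mathbb E\rho(P_D,P)\lesssim\sqrt{S/n}$.

On $\mathcal B(G)$, $\rho$ equals the TV distance. To see this, take $\theta_c=\log\frac{p_c+z}{q_c+z}$ with $z>0$ small. The resulting set contains every point where $P>Q$ and no point where $P<Q$.

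Apply Lemma 6.2 to $\rho$ and a set $\mathcal Q\subseteq\mathcal B(G)$, conditionally on $D$ and $\mathcal Q$. Integrating the tail and using the triangle inequality gives
$$\mathbb E\|\widehat P-P\|_{\rm TV}\lesssim\sqrt{\frac Sn}+\mathbb E\min_{Q\in\mathcal Q}\|Q-P\|_{\rm TV}+\frac{H+1}{n\epsilon}.\tag{12}$$

First suppose that $\delta=0$ or $d<(L+1)(L+2)$. Then $\Lambda(0)\lesssim\Lambda(\delta)$. Take $\mathcal Q=\operatorname{rd}_G(\mathcal B(G))$. Its members in a $\rho$-ball of radius $sh$ lie in a TV ball of radius $2sh$, so (4) allows $H=CS\Lambda(0)$. The minimum in (12) is at most $Sh$, and the theorem follows.

Otherwise $\log L\lesssim\Lambda(\delta)$. We may assume $\alpha<1$, since the claim is trivial if not. Let $\mathcal Q$ be the list from Lemma 6.4, and select from it with budget $\epsilon/2$ and $H=S\log(CL^5)$. The composition is $(\epsilon,\delta)$-DP. The expected minimum in (12) is at most $C\alpha+C/n\lesssim\alpha$, which completes the proof. ∎

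## D Proof of Theorem 5.1

### D.1 Two Elementary Lemmas

**Lemma D.1.** Let $N\ge2$, $H=1+\log(N-1)$ and $(N-1)\zeta\le1/8$. Suppose that laws $\mathbb P_1,\dots,\mathbb P_N$ satisfy $\mathbb P_v(E)\ge e^{-H}\mathbb P_{v'}(E)-\zeta$ for all $v,v',E$. If $v$ is uniform, any guess of $v$ from a draw of $\mathbb P_v$ is wrong with probability at least $1/6$.

*Proof.* Let $\pi$ be the probability of success. Apply the hypothesis to the event that the guess is $v'$, sum over ordered pairs $v\ne v'$, and divide by $N$. This gives $1-\pi\ge\pi/e-1/8$, so $\pi<5/6$. ∎

**Lemma D.2.** Let $d\ge6$ and $W\in[1,\infty]$. There are positive integers $m,s$ and a family $\mathcal C$ of $N\ge2$ product distributions on $\{0,1\}^m$ such that:

- all coordinate means are multiples of $1/s$, and pairwise TV distances are at least $1/2$;
- $m+2\le d/2$, $s^m\le W$ and $N-1\le W$;
- $H=1+\log(N-1)\gtrsim m\Lambda(1/W)$.

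*Proof.* Let $s\ge15$ be the largest integer for which $m=8s^2$ satisfies $m+2\le d/2$ and $(s+1)^m\le W$. If there is none, then $\Lambda(1/W)\lesssim1$, and we take $m=s=1$ and the two point masses.

Otherwise, maximality gives $\min\{d,\log W\}\lesssim s^3$, so $\Lambda(1/W)\lesssim\log s$. Greedily choose mean vectors in $\{0,1/s,\dots,1\}^m$ at pairwise Hamming distance at least $m/2$. Each choice excludes at most $2^m(s+1)^{m/2}$ vectors, so
$$N\ge\big(\sqrt{s+1}/2\big)^m\ge(s+1)^{m/4}.$$

Suppose two chosen vectors differ in $l\ge m/2$ coordinates. A suitably signed sum of those coordinates has expectations at least $l/s$ apart under the two distributions. By Hoeffding's inequality, their TV distance is at least $1-2e^{-l/(2s^2)}\ge1-2e^{-2}>1/2$. ∎

### D.2 The Construction

Given $m$ and $\mathcal C$, let $J=\lfloor d/(2m+4)\rfloor$. A *block* is a pair $b=(g,a)\in[J]\times\{0,1\}^{k-1}$. The number $B$ of blocks satisfies
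$$d2^k/(24m)\le B\le d2^k.$$

The attributes are bits $\tau_1,\dots,\tau_J$ and $z_1,\dots,z_J$, a further $k-1$ address bits, and vectors $y_1,\dots,y_J\in\{0,1\}^m$. These use at most $d$ coordinates, and any others are zero.

A record is *idle* with probability $1-Bw$, and has each block as its label with probability $w$. An idle record is all zeros. A record with label $b=(g,a)$ has
$$\tau_{g'}=\mathbf 1[g'\le g],\qquad z_{g'}=\mathbf 1[g'=g],\qquad\text{address }a,\qquad y_g\sim\nu_b\in\mathcal C,$$
and $y_{g'}=0$ for $g'\ne g$.

This law factorizes over the following fixed graph, which has degree at most $k$:

- the $\tau_g$ form a chain;
- $z_g$ has parents $\tau_g$ and, if $g<J$, $\tau_{g+1}$;
- each address bit has parent $\tau_1$;
- each bit of $y_g$ has parents $z_g$ and the address.

We may also use only the first $J'$ values of $g$ and the first $k'$ address bits. In this way the number of blocks can be reduced to some $B'$ with $\frac12\min\{B,n\}\le B'\le\min\{B,n\}$.

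Choose the $\nu_b$ independently and uniformly from $\mathcal C$. Different blocks occupy disjoint subsets $\Omega_b$ of $\Omega$. Given $\widehat P$, guess $\nu_b$ by minimizing $\|\widehat P|_{\Omega_b}-w\nu\|_1$ over $\nu\in\mathcal C$. A wrong guess forces an $\ell_1$ error of at least $w/2$ on $\Omega_b$. Hence
$$\mathbb E[\text{TV error}]\ge\frac w4\sum_b\Pr[\text{the guess of }\nu_b\text{ is wrong}].\tag{13}$$

If $w=t/n$ and $s^m$ divides $t$, the law is the empirical distribution of a dataset of size $n$. Giving each block fixed positions in the dataset, a change of one $\nu_b$ changes at most $t$ records.

### D.3 Proof of the Four Bounds

**Part (i).** Suppose first that $n\ge d2^k/\epsilon$. Use Lemma D.2 with $W=1/\epsilon$. Then $\min\{H/\epsilon,n/B\}\ge1/\epsilon\ge s^m$. Let $t$ be the largest multiple of $s^m$ not exceeding this minimum, so that $t$ is at least half of it. We have
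$$\epsilon t\le H,\qquad(N-1)t\delta\le1/(n\epsilon)\le1/8.$$
Conditionally on the other blocks, group privacy and Lemma D.1 show that each guess is wrong with probability at least $1/6$. By (13), the expected error is at least
$$\frac{Bt}{24n}\gtrsim\min\Big\{1,\frac{BH}{n\epsilon}\Big\}\gtrsim\min\Big\{1,\frac{d2^k\Lambda(\epsilon)}{n\epsilon}\Big\}.$$

If $n<d2^k/\epsilon$, use $m=s=1$, the two point masses, $B'$ blocks and $t=\lfloor\min\{1/\epsilon,n/B'\}\rfloor\ge1$. Here $H=1$ and $t\delta\le1/8$. The same argument gives error $\gtrsim\min\{1,B'/(n\epsilon)\}\gtrsim1$.

**Part (ii).** Now put $J=\lfloor d/3\rfloor$. If $n<d2^k/\epsilon$, part (i) already gives a constant lower bound. If $J<(2ek)^4$, then $k\log d\lesssim2^k$, and part (i) again suffices. Assume neither holds.

Keep the bits $\tau_g,z_g$, drop the address, and let $y_1,\dots,y_J$ be single bits. Given permutations $\sigma_1,\dots,\sigma_k$ of $[J]$, a record with label $g$ has $y_l=1$ exactly when
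$$l\in I_g=\{\sigma_1(g),\dots,\sigma_k(g)\}.$$
Take $t$ records of each label and $n-Jt$ idle records. Each $y_l$ is the OR of at most $k$ of the $z_g$, so the empirical distribution factorizes in degree $k$.

For a fixed tuple of permutations, at most $2^Jk^{kJ}J^{kJ/2}$ tuples give the same $I_g$ for at least half of the labels. Greedy selection therefore yields
$$N\ge\frac{(J!)^k}{2^Jk^{kJ}J^{kJ/2}}\ge\Big(\frac{\sqrt J}{2ek}\Big)^{kJ}\ge J^{kJ/4}$$
datasets at pairwise TV distance at least $Jt/(2n)$. Any two differ in at most $Jt$ records.

Take $t=\lfloor\min\{k\log J/(4\epsilon),n/J\}\rfloor\ge1$, so that $\epsilon Jt\le\log N\le1+\log(N-1)$. Lemma D.1, applied to the dataset nearest to $\widehat P$, gives expected error at least
$$\frac{Jt}{24n}\gtrsim\min\Big\{1,\frac{dk\log d}{n\epsilon}\Big\}.$$
The larger of this bound and that of (i) proves (ii).

**Part (iii).** Use the construction of Section D.2 with $m=s=1$, $B'$ blocks and $t=\lfloor\min\{d/\epsilon,n/B'\}\rfloor$. The vertex $y_g$ has no children. Changing $\nu_{(g,a)}$ therefore changes exactly two cell probabilities, each by $t/n$. The joint density of the noisy marginals changes by a factor of at most $e^{\epsilon t/d}\le e$. Lemma D.1 with $N=2$ and $\zeta=0$, together with (13), gives expected error
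$$\gtrsim\min\Big\{1,\frac{dB'}{n\epsilon}\Big\}\gtrsim\min\Big\{1,\frac{d^22^k}{n\epsilon}\Big\}.$$

**Part (iv).** Use Lemma D.2 with $W=1/(8n\delta)$, which is infinite if $\delta=0$. We have $W\ge\max\{1,\delta^{-1/2}/8\}$, so $\Lambda(1/W)\gtrsim\Lambda(\delta)$. Also $(N-1)n\delta\le1/8$. Draw the records independently from the law of Section D.2, with $w=\min\{1/B,H/(2n\epsilon)\}$.

Fix a block $b$. By Markov's inequality, with probability at least $1/2$ at most $H/\epsilon$ records have label $b$. Condition on such a labeling and on all $\nu_{b'}$ with $b'\ne b$. Then $\nu_b$ is still uniform, and the samples under any two of its values can be coupled to differ only in the records with label $b$. Averaging group privacy over the coupling verifies the hypothesis of Lemma D.1 with $\zeta=n\delta$.

Each guess is thus wrong with probability at least $1/12$, and (13) gives expected error at least
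$$\frac{Bw}{48}\gtrsim\min\Big\{1,\frac{d2^k\Lambda(\delta)}{n\epsilon}\Big\}.$$

Finally, Canonne et al. (2017, Appendix A) give a fixed graph of degree $k$ on which learning to sufficiently small TV error $\alpha$, with constant probability, requires $\Omega(2^k(d-k)/\alpha^2)$ samples even without privacy. Since $k\le d/2$, the expected error on that graph is $\gtrsim\min\{1,\sqrt{d2^k/n}\}$. Taking whichever of the two graphs gives the larger bound proves (iv). ∎
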